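\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

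\title{Two-Sided Closure in Koopman Rate Inference\\ for Unbounded Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rates of a stochastic reaction network can be estimated from state pairs at a lag $h$ through the logarithm of a projected Koopman matrix. Dendukuri and Petzold proved that, on a finite state space, a dictionary of closure depth $r$ has rate bias $O(h^{r+1})$, or $O(h^{r+2})$ for even $r$. They left unbounded networks open. We extend their theorem to unbounded networks under a moment condition, and we raise its order. Closure of depth $q$ under the adjoint generator gives order $r+q+1$, with an explicit coefficient and remainder. For complex-balanced networks sampled at equilibrium, the polynomial dictionary of depth $r$ already has order $2r$. For reversible networks sampled at equilibrium, we prove a bias bound with the best possible constant that holds for every $h>0$. We also show that their bias tends to zero at every fixed $h$ as the dictionary grows. Exact examples attain the order and the constant.
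\end{abstract}

\noindent\textbf{Key words.} Koopman operator, chemical master equation, matrix logarithm, reaction rate inference, Krylov subspace, detailed balance

\smallskip
\noindent\textbf{MSC codes.} 65F60, 37M25, 92C42, 60J27

\section{Introduction}\label{sec:intro}

In the Chemical Master Equation, the copy numbers $X(t)$ of a reaction network form a continuous-time Markov chain \cite{gillespie}. Under mass-action kinetics its backward generator is
\[
 \cA=\sum_{k=1}^M c_k\cA_k ,
\]
where the operators $\cA_k$ are known and the rates $c_k$ are not. We study the recovery of $c$ from pairs $(X(t),X(t+h))$. The state space is usually too large to enumerate, and it is often infinite.

Dendukuri and Petzold \cite{DP} work instead with a finite-dimensional space $\cF$ of observables, called the dictionary. Let $\cK_h$ be the Koopman operator at lag $h$, and let $P$ be the projection onto $\cF$ defined by the sampling law. Their estimator is based on extended dynamic mode decomposition (EDMD) \cite{williams}, and its infinite-sample limit is
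\begin{equation}\label{eq:estimator}
 \bK_h=P\cK_h|_{\cF},\qquad \bA_h=h^{-1}\log\bK_h,\qquad c_h=\cR(\bA_h).
\end{equation}
The linear map $\cR$ reads the rates from the action of $\bA_h$ on the species counts $x_i$. Projection does not commute with the logarithm, so $c_h\ne c$ in general.

The main theorem of \cite{DP} measures this bias. Suppose that the state space is finite and that $\cF$ contains $x_i,\cA x_i,\dots,\cA^rx_i$. For $h\|\cA\|<\log2$, Theorem~5.4 of that paper states that
\begin{equation}\label{eq:DP}
 c_h-c=-\frac{B_{r+1}}{(r+1)!}\,h^{r+1}\,
 \cR\bigl(P\cA(I-P)\cA^{r+1}\bigr)+O(h^{r+2}),
\end{equation}
where $B_n$ are the Bernoulli numbers. This is the strongest bias estimate that we know for \eqref{eq:estimator}. It excludes the Lotka--Volterra and Brusselator experiments of \cite{DP}, and the extension to unbounded networks is posed there as future work. Its condition on $h$ involves the norm of the full generator, which grows with the copy numbers. It also does not say whether a larger dictionary removes the bias at a given lag.

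Mauroy and Gon\c calves introduced the logarithm of an EDMD matrix for system identification \cite{mauroy}. Meng, Zhou, Ornik, and Liu avoid the logarithm because of the difficulties it presents for unbounded generators \cite{meng}. EDMD matrices converge strongly as the dictionary grows \cite{korda}, but this alone does not control their logarithms, because $\log$ is unbounded near zero. For reversible processes, Rayleigh--Ritz theory bounds the errors in dominant eigenvalues and eigenspaces \cite{djurdjevac,webber}. Rate recovery needs matrix elements of $\log\bK_h$, which involve the whole spectrum. Xu \cite{xu} studies the residual $P\cA(I-P)\cA$ in time stepping with a Galerkin generator, and notes that it is positive semidefinite in the reversible case. It is the depth-zero term of our expansion.

Our starting point is a classical principle. A subspace that contains Krylov vectors of both an operator and its adjoint matches twice as many moments. This underlies Gauss quadrature and two-sided Lanczos methods \cite{golub,feldmann}. Dendukuri, Chandrasekaran, and Petzold also use forward and adjoint Krylov spaces, to compute parameter gradients \cite{DCP}. Those methods apply a function to a projected generator. In \eqref{eq:estimator} the exponential is taken before the projection and the logarithm after it, so a different argument is needed.

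Each extracted rate is a sum of terms $\ip{g}{\bA_hx_i}$ with test functions $g\in\cF$. The estimate \eqref{eq:DP} uses closure on the side of $x_i$ only. We show that closure on the side of $g$ is worth just as much. If $\cF$ also contains the first $q$ adjoint images of the test functions, then
\[
 c_h-c=O(h^{r+q+1}).
\]
Theorem~\ref{thm:main} gives the leading coefficient and an explicit remainder on finite and infinite state spaces. Its case $q=0$ is \eqref{eq:DP} for unbounded networks. Taking $q=r-1$ gives the orders $2,4,6,8,10,\dots$ in place of $2,4,4,6,6,\dots$. The adjoint functions can be constructed from the reactions and the sampling law. For complex-balanced networks at equilibrium, polynomial dictionaries already contain them.

For reversible networks at equilibrium, we remove the restriction on $h$ altogether. Theorem~\ref{thm:all} bounds the bias at every lag, with a sharp constant that depends only on the depth. Theorem~\ref{thm:fixed} shows that the bias vanishes at each fixed lag as the dictionary grows, at a stretched-exponential rate in the polynomial degree. Throughout, the reactions are known and the results concern the infinite-sample bias.

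\section{Reaction Networks on Unbounded State Spaces}\label{sec:networks}

On an infinite state space the generator is unbounded, and its exponential series may diverge. We replace that series by finite Taylor expansions of two-time moments.

\subsection{Reaction network model}

\begin{defn}[Mass-action network]
There are $N$ species and $M$ channels. Channel $k$ has reactant vector $\nu_k\in\N_0^N$, product vector $\beta_k\in\N_0^N$, and jump $\zeta_k=\beta_k-\nu_k\ne0$. It fires at rate $c_k\phi_k(x)$, where $c_k>0$ and
\[
 \phi_k(x)=\binom{x}{\nu_k}=\prod_{i=1}^N\binom{x_i}{\nu_{ik}} .
\]
The state space $\cX\subseteq\N_0^N$ is finite or infinite, and is closed under every enabled reaction.
\end{defn}

We write $|x|$ for the $\ell^1$ norm and assume that the largest reaction order $o=\max_k|\nu_k|$ is at least one. Let $\cC$ be the space of real functions on $\cX$ with at most polynomial growth. Let $\cP_n\subseteq\cC$ consist of the restrictions to $\cX$ of polynomials of degree at most $n$. The operators
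\[
 (\cA_ku)(x)=\phi_k(x)\,[u(x+\zeta_k)-u(x)],\qquad \cA=\sum_kc_k\cA_k,
\]
map $\cC$ into $\cC$ and $\cP_n$ into $\cP_{n+o-1}$. In particular, $\cA_kx_i=\zeta_{ik}\phi_k$.

\subsection{Moment condition}

Let $\mu$ be the law of the first state of an observed pair. By the Markov property, we may write the pair as $(X(0),X(h))$ with $X(0)\sim\mu$. Put $\ip uv=\E_\mu[uv]$ and $\|u\|^2=\ip uu$. We assume the following throughout.
\begin{itemize}
\item[(M)] The process started from $\mu$ does not explode, and there is $t_0>0$ such that $\sup_{t\le t_0}\E|X(t)|^\ell<\infty$ for every $\ell$.
\end{itemize}
Moment bounds of this kind are well studied \cite{engblom,gupta,rathinam}. The next lemma recalls two standard criteria.

\begin{lemma}[Moment criteria]\label{lem:moments}
Suppose that $\mu$ has moments of every order. Then \textup{(M)} holds for every $t_0$ in each of the following cases.
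\begin{enumerate}
\item[(a)] Some $w\in(0,\infty)^N$ satisfies $w\cdot\zeta_k\le0$ for every channel with $|\nu_k|\ge2$.
\item[(b)] The process does not explode and $\mu$ is stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (b) is immediate. For (a), let $V=(1+w\cdot x)^\ell$ with $\ell\ge1$. Channels of order at least two do not increase $V$. The other channels have propensity $O(1+|x|)$ and change $V$ by $O((1+|x|)^{\ell-1})$. Thus $\cA V\le CV$. Let $\tau_R$ be the exit time from $\{|x|\le R\}$. Dynkin's formula and Gronwall's inequality give $\E V(X(t\wedge\tau_R))\le e^{Ct}\E_\mu V$. Letting $R\to\infty$ proves nonexplosion and, by Fatou's lemma, the moment bound.
\end{proof}

Condition (M) always holds on a finite state space. Case (a) applies with $w=(1,1)$ to the Lotka--Volterra network and the Brusselator, whose nonlinear channels are $X+Y\to2Y$ and $2X+Y\to3X$. Its proof also shows that $\mu$ has all moments when pairs are drawn from a bounded time window of trajectories with a fixed initial state.

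\begin{lemma}[Two-time moments]\label{lem:smooth}
For $u,v\in\cC$, the function $t\mapsto\E[v(X(0))u(X(t))]$ is infinitely differentiable on $[0,t_0]$. Its $j$th derivative is $\E[v(X(0))(\cA^ju)(X(t))]$.
\end{lemma}

\begin{proof}
Let $N_k$ count the firings of channel $k$. Since there is no explosion,
\[
 u(X(t))-u(X(0))=\sum_k\int_0^t[u(X(\tau-)+\zeta_k)-u(X(\tau-))]\,dN_k(\tau).
\]
Multiply by $v(X(0))$ and take expectations. By (M) and the Cauchy--Schwarz inequality, the integrand is absolutely integrable against the compensator $c_k\phi_k(X(\tau))\,d\tau$. Hence
\[
 \E[v(X(0))u(X(t))]=\ip vu+\int_0^t\E[v(X(0))(\cA u)(X(\tau))]\,d\tau .
\]
The integrand is bounded, so the left side is continuous for every $u\in\cC$. Since $\cA u\in\cC$, the claim follows by iteration.
\end{proof}

\section{From the Projected Koopman Operator to Reaction Rates}\label{sec:rates}

We now write the rate bias in terms of matrix elements of one operator. This form exposes the test functions on which the adjoint generator will act.

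\subsection{Infinite-sample limit}

A \emph{dictionary} is a finite-dimensional subspace $\cF\subseteq\cC$ on which $\ip\cdot\cdot$ is positive definite. Let $P:\cC\to\cF$ be the orthogonal projection, and let $Q=I-P$. The population EDMD operator on $\cF$ is defined by
\[
 \ip v{\bK_hu}=\E[v(X(0))u(X(h))],\qquad u,v\in\cF.
\]
As in \cite{DP}, the interval $h$ is \emph{admissible} if $\bK_h$ has no eigenvalue in $(-\infty,0]$. We then use the principal logarithm and define the \emph{bias operator}
\[
 \cE_h=h^{-1}\log\bK_h-P\cA|_{\cF}.
\]

\subsection{Rate extraction}

Whenever rates are extracted, $\cF$ contains the species counts and the functions $\phi_k$. Every linear map of the species rows of an operator $L$ on $\cF$ has the form
\begin{equation}\label{eq:extraction}
 \cR(L)_k=\sum_{i=1}^N\ip{g_{ki}}{Lx_i},\qquad g_{ki}\in\cF .
\end{equation}
We call $\cR$ an \emph{extraction map}, with \emph{test functions} $g_{ki}$, if $\cR(P\cA|_\cF)=c$. In that case $c_h-c=\cR(\cE_h)$.

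A natural choice fits the drift $\sum_kc_k\zeta_k\phi_k$ to $(Lx_i)_{i=1}^N$ by least squares in $L^2(\mu)$. With $f_k=\zeta_k\cdot x$, it is
\begin{equation}\label{eq:ls}
 \cR(L)=\bS^{-1}\bigl(\ip{\phi_k}{Lf_k}\bigr)_{k=1}^M,\qquad
 \bS_{kl}=(\zeta_k\cdot\zeta_l)\ip{\phi_k}{\phi_l}.
\end{equation}
We call this \emph{propensity extraction}. The Gram matrix $\bS$ is invertible exactly when the species rows identify the rates, which we assume whenever \eqref{eq:ls} is used. The test functions lie in $\spn\{\phi_k\}$ and do not change when the dictionary grows. The experiments in \cite{DP} achieve a similar effect by orthogonalizing added observables against a base dictionary.

\section{Reducing Finite-Time Bias with Two-Sided Closure}\label{sec:twosided}

We first collect all Taylor coefficients of the bias in one formula. The formula has an exit factor and a return factor. Forward closure delays the exit, and adjoint closure delays the return.

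\subsection{A power series for the projection bias}

For $s\ge0$, define $\rho_j(s)$ and the constants $\kappa_{q,r}$, $q,r\ge0$, by
\begin{equation}\label{eq:rho}
 \frac1{e^z+s}=\sum_{j\ge0}\rho_j(s)z^j,\qquad
 \kappa_{q,r}=\int_0^\infty(1+s)\rho_{q+1}(s)\rho_{r+1}(s)\,ds .
\end{equation}
On a disk $|z|\le a<\pi$, the quantity $|e^z+s|$ is bounded below by a positive multiple of $1+s$. Cauchy's estimate for $(e^z+s)^{-1}-(1+s)^{-1}$ therefore gives
\begin{equation}\label{eq:rhobound}
 |\rho_j(s)|\le C_a\,a^{-j}(1+s)^{-2},\qquad j\ge1 .
\end{equation}
Thus the integrals converge, and $|\kappa_{q,r}|=O(a^{-q-r})$ for every $a<\pi$.

\begin{lemma}[Bias coefficients]\label{lem:kappa}
With $z/(e^z-1)=\sum_nB_nz^n/n!$,
\begin{equation}\label{eq:kappa}
 \kappa_{q,r}=\frac{(-1)^{q+1}}{(q+1)!\,(r+1)!}\sum_{j=0}^q\binom{q+1}{j}B_{r+1+j}.
\end{equation}
In particular, $\kappa_{0,r}=-B_{r+1}/(r+1)!$. Moreover, $\kappa_{r,r}>0$ for $r\ge0$, and $\kappa_{r-1,r}<0$ for $r\ge1$.
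\end{lemma}

\begin{proof}
For small $y\ne z$, the bound \eqref{eq:rhobound} justifies summation under the integral. Partial fractions then give
\begin{align*}
 \sum_{q,r\ge0}\kappa_{q,r}y^{r+1}z^{q+1}
 &=\int_0^\infty\frac{(e^y-1)(e^z-1)\,ds}{(1+s)(e^y+s)(e^z+s)}\\
 &=\frac{z(e^y-1)-y(e^z-1)}{e^y-e^z}
 =z+(e^{-z}-1)\frac{y-z}{e^{y-z}-1}.
\end{align*}
The last fraction equals $\sum_{m,j}B_{m+j}y^m(-z)^j/(m!\,j!)$, and comparison of coefficients gives \eqref{eq:kappa}.

Positivity of $\kappa_{r,r}$ is clear from \eqref{eq:rho}. The identity $\partial_z(e^z+s)^{-1}=-\partial_s[s(e^z+s)^{-1}]$ gives $(r+1)\rho_{r+1}=-(s\rho_r)'$. For $r\ge1$, integration by parts yields
\[
 (r+1)\kappa_{r-1,r}=-\frac12\int_0^\infty\frac{1+s}{s}\bigl((s\rho_r)^2\bigr)'\,ds
 =-\frac12\int_0^\infty\rho_r^2\,ds<0 .
\]
The boundary terms vanish by \eqref{eq:rhobound}.
\end{proof}

For example, $\kappa_{0,0}=\frac12$, $\kappa_{1,1}=\frac1{24}$, and $\kappa_{2,2}=\frac1{360}$, while $\kappa_{0,1}=-\frac1{12}$, $\kappa_{1,2}=-\frac1{180}$, and $\kappa_{2,3}=-\frac1{3780}$. The symmetry of \eqref{eq:kappa} in $q$ and $r$ is Carlitz's identity for Bernoulli numbers; see \cite{prodinger}.

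We next use formal power series in $h$ whose coefficients are linear maps of $\cC$. No convergence is asserted. Put
\[
 \mathsf T=\sum_{j\ge0}\frac{h^j\cA^j}{j!},\qquad
 \mathsf K=P\mathsf T|_\cF,\qquad
 \mathsf R_s=(\mathsf T+s)^{-1}=\sum_{j\ge0}\rho_j(s)h^j\cA^j .
\]
By Lemma~\ref{lem:smooth}, $\mathsf K$ is the Taylor series of $\bK_h$ at zero. On the range of $Q$, the series $Q\mathsf R_sQ$ has constant term $(1+s)^{-1}I$. It therefore has an inverse $\mathsf W_s$ on that space. Since $\rho_1=-(1+s)^{-2}$,
\begin{equation}\label{eq:W}
 \mathsf W_s=(1+s)I+h\,Q\cA Q+\cdots .
\end{equation}

\begin{lemma}[Exit and return formula]\label{lem:schur}
As formal series of operators on $\cF$,
\begin{equation}\label{eq:schur}
 \log\mathsf K-hP\cA=\int_0^\infty(P\mathsf R_sQ)\,\mathsf W_s\,(Q\mathsf R_sP)\,ds,
\end{equation}
where the integral is taken coefficient by coefficient.
\end{lemma}

\begin{proof}
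Let $\mathsf Z$ be any series with constant term $I$. Then $(\mathsf Z+s)^{-1}=\sum_{l\ge0}(I-\mathsf Z)^l(1+s)^{-l-1}$, and only finitely many terms contribute to each power of $h$. Integration gives the formal version of a standard representation \cite{higham},
\[
 \log\mathsf Z=\int_0^\infty\bigl[(1+s)^{-1}I-(\mathsf Z+s)^{-1}\bigr]\,ds .
\]
Apply this to $\mathsf K$ and to $\mathsf T$, for which $\log\mathsf T=h\cA$. The left side of \eqref{eq:schur} becomes
\[
 \int_0^\infty\bigl[P\mathsf R_sP-(\mathsf K+s)^{-1}\bigr]\,ds .
\]
In the decomposition $\cC=\cF\oplus Q\cC$, the series $\mathsf K+s$ is the upper left block of $\mathsf R_s^{-1}$. Its inverse is therefore the Schur complement $P\mathsf R_sP-(P\mathsf R_sQ)\mathsf W_s(Q\mathsf R_sP)$.
\end{proof}

\subsection{Adjoint depth and bias order}

\begin{defn}[Closure depth and adjoint depth]\label{def:depth}
A function $f\in\cF$ has \emph{closure depth} $r\ge0$ if $\cA^jf\in\cF$ for $0\le j\le r$. A function $g\in\cF$ has \emph{adjoint depth} $q\ge0$ if there are $g_0,\dots,g_q\in\cF$ such that
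\[
 \ip g{\cA^ju}=\ip{g_j}u\qquad\text{for all }u\in\cC,\quad 0\le j\le q .
\]
\end{defn}

Every element of $\cF$ has adjoint depth zero. Both kinds of depth persist when $\cF$ is enlarged.

\begin{theorem}[Rate bias from two-sided closure]\label{thm:main}
Assume \textup{(M)}. Let $f$ have closure depth $r$, let $g$ have adjoint depth $q$, and put $p=r+q+1$. Choose $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
 \E\bigl[(\cA^ju)(X(t))^2\bigr]\le\lambda^{2j}\|u\|^2
 \qquad(u\in\cF,\ 0\le t\le t_0,\ 1\le j\le p+2).
\end{equation}
Such a $\lambda$ exists. Every $0<h\le\min\{t_0,1/(2\lambda)\}$ is admissible and satisfies
\begin{equation}\label{eq:main}
 \Bigl|\ip g{\cE_hf}-\kappa_{q,r}\,h^p\,\ip g{\cA^{q+1}Q\cA^{r+1}f}\Bigr|
 \le3\lambda\,(2\lambda h)^{p+1}\|f\|\,\|g\| .
\end{equation}
Consequently, if the species used by $\cR$ have closure depth $r$ and its test functions have adjoint depth $q$, then
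\begin{equation}\label{eq:mainrates}
 c_h-c=\kappa_{q,r}\,h^{r+q+1}\,\cR\bigl(P\cA^{q+1}Q\cA^{r+1}\bigr)+O(h^{r+q+2}).
\end{equation}
\end{theorem}

\begin{proof}
The constant $\lambda$ exists by (M), because $\cF$ is finite dimensional and $\|\cdot\|$ is a norm on it.

We first identify the coefficients. Write $\log\mathsf K=\sum_{l\ge1}h^lL_l$. Closure of $f$ gives
\begin{equation}\label{eq:exit}
 Q\mathsf R_sf=\sum_{j\ge r+1}\rho_j(s)h^jQ\cA^jf .
\end{equation}
If $w\in Q\cC$ and $j\le q$, then $\ip g{\cA^jw}=\ip{g_j}w=0$. Hence
\begin{equation}\label{eq:return}
 \ip g{\mathsf R_sw}=\sum_{j\ge q+1}\rho_j(s)h^j\ip g{\cA^jw}.
\end{equation}
Insert \eqref{eq:W}, \eqref{eq:exit}, and \eqref{eq:return} into \eqref{eq:schur}. The lowest power that occurs on the right is $h^{r+q+2}=h^{p+1}$, and its scalar factor is the integral in \eqref{eq:rho}. Thus $L_1=P\cA|_\cF$, and
\begin{equation}\label{eq:coeffs}
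 \ip g{L_lf}=0\quad(2\le l\le p),\qquad
 \ip g{L_{p+1}f}=\kappa_{q,r}\ip g{\cA^{q+1}Q\cA^{r+1}f}.
\end{equation}

We now bound the remainder. Lemma~\ref{lem:smooth}, the Cauchy--Schwarz inequality, and \eqref{eq:lambda} give $\|\partial_t^j\bK_t\|\le\lambda^j$ for $1\le j\le p+2$. In particular, $\|\bK_h-I\|\le\lambda h\le\frac12$, so $h$ is admissible. Put $Z_h=\sum_{j=1}^{p+1}h^jP\cA^j|_\cF/j!$. Then
\[
 \|Z_h\|\le e^{1/2}-1,\qquad
 \|\bK_h-I-Z_h\|\le\frac{(\lambda h)^{p+2}}{(p+2)!}\le\frac{(2\lambda h)^{p+2}}{48}.
\]
On the ball $\|Z\|\le e^{1/2}-1$, the power series shows that $Z\mapsto\log(I+Z)$ has Lipschitz constant at most $(2-e^{1/2})^{-1}<3$. Therefore
\[
 \|\log\bK_h-\log(I+Z_h)\|\le\tfrac1{16}(2\lambda h)^{p+2}.
\]
The power series of $\log(I+Z_h)$ in $h$ has the coefficients $L_l$ for $l\le p+1$. In norm, it is majorized term by term by the series of $-\log(2-e^{\lambda h})$, whose value at $h=1/(2\lambda)$ is less than $1.05$. Its terms of degree at least $p+2$ thus have total norm at most $1.05\,(2\lambda h)^{p+2}$. Adding the two errors gives
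\begin{equation}\label{eq:taylor}
 \Bigl\|\log\bK_h-\sum_{l=1}^{p+1}h^lL_l\Bigr\|\le\tfrac32(2\lambda h)^{p+2}.
\end{equation}
Division by $h$ and \eqref{eq:coeffs} prove \eqref{eq:main}. Summing over the species in \eqref{eq:extraction} proves \eqref{eq:mainrates}.
\end{proof}

For $q=0$, formula \eqref{eq:mainrates} is \eqref{eq:DP}, now for every network and sampling law that satisfy (M), and for every extraction map. The constant $\lambda$ replaces $\|\cA\|$. It involves only the dictionary and finitely many of its generator images.

At even depth, the coefficient in \eqref{eq:DP} vanishes, and \cite{DP} does not identify the next one. Lemma~\ref{lem:schur} supplies it.

\begin{corollary}[Leading bias at even depth]\label{cor:even}
If the species have even closure depth $r\ge2$, then every extraction map satisfies
\[
 c_h-c=\frac{B_{r+2}}{(r+2)!}\,h^{r+2}\,
 \cR\bigl((r+2)P\cA P\cA Q\cA^{r+1}-P\cA Q\cA^{r+2}\bigr)+O(h^{r+3}).
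\]
\end{corollary}

\begin{proof}
Take $q=0$ and $f=x_i$. The coefficient of $h^{r+3}$ in \eqref{eq:schur} has one contribution from each of the three factors:
\[
 L_{r+3}f=\kappa_{1,r}P\cA^2Q\cA^{r+1}f+\vartheta\,P\cA Q\cA Q\cA^{r+1}f
 +\kappa_{0,r+1}P\cA Q\cA^{r+2}f,
\]
where $\vartheta=\int_0^\infty\rho_1\rho_{r+1}\,ds$. Since $\rho_2=(1+s)^{-3}-\frac12(1+s)^{-2}$, we have $(1+s)\rho_2=\frac12(1+s)\rho_1-\rho_1$. Hence $\vartheta=\frac12\kappa_{0,r}-\kappa_{1,r}$. For even $r\ge2$, Lemma~\ref{lem:kappa} gives $\kappa_{0,r}=0$ and $\kappa_{1,r}=B_{r+2}/(r+1)!$. The first two terms combine to $\kappa_{1,r}P\cA P\cA Q\cA^{r+1}f$. The bound \eqref{eq:taylor} does not use closure, so we may apply it with $p=r+2$ and a corresponding $\lambda$.
\end{proof}

\subsection{Constructing the adjoint observables}

From now on, $\mu$ has full support on $\cX$ and $r\ge1$. The reaction-generated space of \cite{DP}, with the smallest base dictionary, is
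\[
 \cF_r=\spn\{1,\ x_i,\ \cA_{k_j}\cdots\cA_{k_1}x_i:\ 1\le j\le r\}.
\]
In this space the species have closure depth $r$. Each $\phi_k$ is a multiple of some $\cA_kx_i$, so it has closure depth $r-1$.

Define the adjoint channel operators by
\begin{equation}\label{eq:adjoint}
 (\cA_k^*g)(x)=\frac{\mu(x-\zeta_k)\phi_k(x-\zeta_k)}{\mu(x)}\,g(x-\zeta_k)-\phi_k(x)g(x),
\end{equation}
where the first term is zero if $x-\zeta_k\notin\cX$. Call $\mu$ \emph{regular} if the fractions in \eqref{eq:adjoint} have polynomial growth. Every full-support law on a finite state space is regular. For regular $\mu$, the operators $\cA_k^*$ preserve $\cC$, and a shift of the summation index gives $\ip g{\cA_ku}=\ip{\cA_k^*g}u$. Put
\[
 \cF_{r,q}=\cF_r+\spn\{\cA^*_{k_j}\cdots\cA^*_{k_1}\phi_k:\ 1\le j\le q\}.
\]
Given $\mu$, this space is constructed without the rates.

We recall two facts about complex-balanced networks. These are the networks with a positive deterministic equilibrium at which the inflow and outflow of each complex agree. They are weakly reversible. On each closed irreducible class, they have a stationary law of Poisson form $\mu(x)\propto\theta^x/x!$, where $\theta\in(0,\infty)^N$ \cite{ACK}, and they do not explode \cite{ACKK}. Thus (M) holds at equilibrium.

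We call $\mu$ \emph{reversible} if $\mu(x)\cA(x,y)=\mu(y)\cA(y,x)$ for all $x\ne y$, where $\cA(x,y)$ is the total jump rate from $x$ to $y$. The Poisson law of a detailed-balanced network is an example.

\begin{corollary}[Dictionaries with doubled order]\label{cor:double}
Assume \textup{(M)} and use propensity extraction.
\begin{enumerate}
\item[(a)] If $\mu$ is regular and $\cF\supseteq\cF_{r,q}$, then $c_h-c=O(h^{r+q+1})$.
\item[(b)] Let $\mu$ be a product Poisson law, possibly conditioned on linear conservation laws. Put $\bar o=\max_k\max\{|\nu_k|,|\beta_k|\}$. If $\cF\supseteq\cP_n$ with $n\ge\max\{1+r(o-1),\,o+q\bar o\}$, then $c_h-c=O(h^{r+q+1})$.
\item[(c)] Let the network be complex balanced, and let $\mu$ be its stationary law on a closed irreducible class. If $\cF\supseteq\cP_{1+r(o-1)}$, then $c_h-c=O(h^{2r})$.
\item[(d)] If $\mu$ is reversible and $\cF\supseteq\cF_r$, then $c_h-c=O(h^{2r})$.
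\end{enumerate}
\end{corollary}

\begin{proof}
In each case $\cF\supseteq\cF_r$. By Theorem~\ref{thm:main}, it suffices to find the adjoint depth of the functions $\phi_k$. Write $\cA^*=\sum_kc_k\cA_k^*$.

For (a), expanding the powers of $\cA^*$ shows that $(\cA^*)^j\phi_k\in\cF_{r,q}$ for $j\le q$.

In (b) and (c), if $x\in\cX$ and $x\ge\beta_k$, then $x-\zeta_k\in\cX$. In (c), this follows from weak reversibility. Substituting $\mu(x)\propto\theta^x/x!$ in \eqref{eq:adjoint} gives
\[
 (\cA_k^*g)(x)=\gamma_k\binom x{\beta_k}g(x-\zeta_k)-\phi_k(x)g(x),\qquad
 \gamma_k=\theta^{-\zeta_k}\frac{\beta_k!}{\nu_k!}.
\]
Thus $\cA^*$ raises the degree by at most $\bar o$, which proves (b).

In (c), stationarity means that $\cA^*1=0$. Subtracting $g\,\cA^*1$ gives
\[
 (\cA^*g)(x)=\sum_kc_k\gamma_k\binom x{\beta_k}[g(x-\zeta_k)-g(x)].
\]
Every product complex is also a reactant complex, so $|\beta_k|\le o$. Hence $\cA^*$ raises the degree by at most $o-1$. Since $\phi_k\in\cP_{1+(o-1)}$, its adjoint depth is $r-1$.

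In (d), $\cA$ is symmetric on $\cC$. Each $\phi_k$ has closure depth $r-1$, and therefore has adjoint depth $r-1$.
\end{proof}

\begin{remark}[Size of the dictionary]
The dictionaries in (c) and (d) are those for which \cite{DP} guarantees order $r+1$ or $r+2$. The order $2r$ is strictly higher for every $r\ge3$. For $r\ge2$, one-sided closure guarantees order $2r$ only at depth $2r-2$, which takes up to $M+\dots+M^{2r-2}$ reaction-generated functions. The space $\cF_{r,r-1}$ takes at most $2(M+\dots+M^r)$.
\end{remark}

\begin{remark}[Other sampling laws]
Part (b) requires neither stationarity nor knowledge of the Poisson means. If the data have another known law $\mu'$ of full support, weight each pair by $\mu/\mu'$ at its first state. The weighted EDMD fit has the population operator of $\mu$, so the corollary applies to it.
\end{remark}

\section{Reversible Networks at Arbitrary Observation Intervals}\label{sec:reversible}

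Theorem~\ref{thm:main} requires a short interval. Under reversibility, the bias becomes an integral of best-approximation errors. This gives estimates at every interval.

In this section $\mu$ is reversible, has full support, and satisfies (M). Then $\mu$ is stationary, and the Koopman semigroup on $L^2(\mu)$ is $\cK_t=e^{-t\cH}$ for a self-adjoint operator $\cH\ge0$. The space $\cC$ is dense in $L^2(\mu)$, so Lemma~\ref{lem:smooth} gives $\cK_tu-u=\int_0^t\cK_\tau\cA u\,d\tau$ for $u\in\cC$. Hence $\cC$ lies in the domain of every power of $\cH$, and $\cH=-\cA$ there. We extend $P$ and $Q$ to $L^2(\mu)$.

\subsection{A variational formula for the bias}

\begin{lemma}[Bias as approximation error]\label{lem:var}
Every $h>0$ is admissible. For $f\in\cF$ and $s>0$, put $u_s=(\cK_h+s)^{-1}f$. Then
\begin{equation}\label{eq:var}
 h\ip f{\cE_hf}=\int_0^\infty D_s\,ds,\qquad
 D_s=\min_{v\in\cF}\ip{u_s-v}{(\cK_h+s)(u_s-v)} .
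\end{equation}
In particular, $\cE_h$ is symmetric and positive semidefinite, and $\ip f{\cE_hf}$ does not increase when $\cF$ is enlarged.
\end{lemma}

\begin{proof}
The operator $\bK_h$ is symmetric, and $\ip v{\bK_hv}=\|\cK_{h/2}v\|^2>0$ for $v\ne0$. Thus $h$ is admissible and $\cE_h$ is symmetric. Expanding the quadratic form gives
\[
 D_s=\ip f{u_s}-\max_{v\in\cF}\bigl[2\ip fv-\ip v{(\bK_h+s)v}\bigr]
 =\ip f{(\cK_h+s)^{-1}f}-\ip f{(\bK_h+s)^{-1}f}.
\]
Apply $\log y=\int_0^\infty[(1+s)^{-1}-(y+s)^{-1}]\,ds$ to the spectral measures of $f$ for $\bK_h$ and $\cK_h$. The integrand has one sign for $0<y\le1$, so Tonelli's theorem applies. The two integrals equal $\ip f{(\log\bK_h)f}$ and $h\ip f{\cA f}$. Their difference is \eqref{eq:var}.
\end{proof}

The positivity of $\cE_h$ is an instance of the operator Jensen inequality \cite{davis}. The next theorem bounds the gap in that inequality.

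\subsection{A sharp bound at every interval}

\begin{theorem}[Bias at every interval]\label{thm:all}
Let $f$ and $g$ have closure depths $r\ge0$ and $q\ge0$. For every $h>0$,
\begin{align}
 0\le\ip f{\cE_hf}&\le\kappa_{r,r}\,h^{2r+1}\|\cA^{r+1}f\|^2,\label{eq:sharp}\\
 |\ip g{\cE_hf}|&\le\sqrt{\kappa_{q,q}\kappa_{r,r}}\;h^{r+q+1}\|\cA^{q+1}g\|\,\|\cA^{r+1}f\|.\label{eq:cs}
\end{align}
If $r\ge1$ and $\cF\supseteq\cF_r$, then propensity extraction satisfies, for every $h>0$,
\[
 \|c_h-c\|_2\le\|\bS^{-1}\|\sqrt{\kappa_{r-1,r-1}\kappa_{r,r}}\;h^{2r}
 \Bigl(\sum_k\|\cA^r\phi_k\|^2\|\cA^{r+1}f_k\|^2\Bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $F_s(z)=(e^{-z}+s)^{-1}$, so that $u_s=F_s(h\cH)f$. In \eqref{eq:var}, choose
\[
 v=\sum_{j=0}^r\rho_j(s)h^j\cA^jf\in\cF .
\]
This is the Taylor polynomial of $F_s$ of degree $r$, evaluated at $h\cH$ and applied to $f$. Let $\sigma$ be the spectral measure of $f$ for $\cH$. By Tonelli's theorem,
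\[
 h\ip f{\cE_hf}\le\int\Phi(h\xi)\,d\sigma(\xi),\qquad
 \Phi(z)=\int_0^\infty(e^{-z}+s)
 \Bigl|\int_0^z\frac{(z-t)^r}{r!}F_s^{(r+1)}(t)\,dt\Bigr|^2ds .
\]
The scaling relation $F_s(t+z)=e^tF_{se^t}(z)$ gives $|F_s^{(r+1)}(t)|=(r+1)!\,e^t|\rho_{r+1}(se^t)|$. After the substitution $s'=se^t$,
\[
 \int_0^\infty(e^{-t}+s)\,|F_s^{(r+1)}(t)|^2\,ds=((r+1)!)^2\kappa_{r,r}
 \qquad\text{for every }t .
\]
For $0\le t\le z$ we have $e^{-z}+s\le e^{-t}+s$. Minkowski's integral inequality therefore gives
\[
 \Phi(z)^{1/2}\le(r+1)!\sqrt{\kappa_{r,r}}\int_0^z\frac{(z-t)^r}{r!}\,dt
 =\sqrt{\kappa_{r,r}}\,z^{r+1}.
\]
Since $\int\xi^{2r+2}d\sigma=\|\cA^{r+1}f\|^2$, this proves \eqref{eq:sharp}. The Cauchy--Schwarz inequality for the positive semidefinite form $\ip\cdot{\cE_h\cdot}$ proves \eqref{eq:cs}. The rate bound follows from \eqref{eq:ls} with $g=\phi_k$, $f=f_k$, and $q=r-1$.
\end{proof}

The bound does not involve the number of states, the dimension of $\cF$, or any operator norm of $\cA$. Section~\ref{sec:constant} shows that the constant in \eqref{eq:sharp} cannot be reduced.

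\subsection{Convergence at a fixed interval}

The norms $\|\cA^rf\|$ can grow factorially, so Theorem~\ref{thm:all} does not imply convergence as $r\to\infty$. We need better trial functions than Taylor polynomials. The first ingredient is that polynomials approximate arbitrary functions on the lattice at an exponential rate.

\begin{lemma}[Polynomial approximation on the lattice]\label{lem:newton}
Suppose that $\E_\mu e^{a|X|}<\infty$ for every $a>0$. There is $C$ such that, for all $n$ and all $u\in L^4(\mu)$,
\[
 \min_{v\in\cP_n}\|u-v\|\le Ce^{-n}\|u\|_{L^4(\mu)} .
\]
\end{lemma}

\begin{proof}
Normalize $\|u\|_{L^4(\mu)}=1$. Put $w=u\mathbf 1_{\{|u|\le e^n\}}$, so that $\|u-w\|\le e^{-n}$. Extend $w$ by zero to $\N_0^N$. Newton's forward-difference formula is
\[
 w(x)=\sum_{\gamma\le x}\Delta^\gamma w(0)\binom x\gamma,\qquad
 |\Delta^\gamma w(0)|\le2^{|\gamma|}e^n .
\]
Let $v\in\cP_n$ be the sum of the terms with $|\gamma|\le n$. Then $v(x)=w(x)$ for $|x|\le n$. At every other point,
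\[
 |w(x)-v(x)|\le e^n\sum_{\gamma\le x}2^{|\gamma|}\binom x\gamma=e^n3^{|x|}.
\]
Therefore $\|w-v\|^2\le e^{2n}\E_\mu[9^{|X|}\mathbf 1_{\{|X|>n\}}]\le e^{-2n}\E_\mu[(9e^4)^{|X|}]$.
\end{proof}

\begin{theorem}[Vanishing bias at a fixed interval]\label{thm:fixed}
Let $\mu$ be reversible, with $\E_\mu e^{a|X|}<\infty$ for every $a>0$. Fix any $h>0$ and use propensity extraction.
\begin{enumerate}
\item[(a)] If $o\le2$, then $c_h\to c$ along every sequence of dictionaries in which the closure depth of the species tends to infinity. In particular, this holds for $\cF_r$ as $r\to\infty$.
\item[(b)] For every $o$, there are $C,b>0$, depending only on the network, $\mu$, and $h$, such that
\[
 \|c_h-c\|_2\le C\exp\bigl(-b\,n^{1/(2o)}\bigr)
 \qquad\text{whenever }\cF\supseteq\cP_n,\quad n\ge o .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Constants below do not depend on $n$, $s$, or $\cF$. The Cauchy--Schwarz inequality and \eqref{eq:sharp} at depth zero give
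\[
 |\ip{\phi_k}{\cE_hf_k}|^2\le\tfrac h2\|\cA\phi_k\|^2\,\ip{f_k}{\cE_hf_k}.
\]
By \eqref{eq:ls}, it suffices to bound $\int_0^\infty D_s\,ds$ for the linear function $f=f_k$. Let $\sigma$ be its spectral measure for $\cH$.

\emph{Spectral tail.} Put $\ell=\max_k|\zeta_k|$. Then
\[
 |\cA u(x)|\le C(1+|x|)^o\max\{|u(y)|:\ y\in\cX,\ |y-x|\le\ell\}.
\]
Induction gives $|\cA^jf(x)|\le C^{j+1}(1+|x|+j\ell)^{oj+1}$. The inequality $y^m\le m^me^y$ and the exponential moments then give $\|\cA^jf\|\le(C_1j^o)^j$ for $j\ge1$. Hence $\sigma((\Lambda,\infty))\le(C_1j^o/\Lambda)^{2j}$. For large $\Lambda$, the choice $j=\lfloor(\Lambda/(eC_1))^{1/o}\rfloor$ makes this at most $e^{-2j}$. Thus, for some $b_1>0$,
\begin{equation}\label{eq:tail}
 \int\exp(b_1\xi^{1/o})\,d\sigma(\xi)<\infty .
\end{equation}

\emph{Proof of (a).} Let $\tilde\sigma$ be the symmetric measure on $\R$ whose image under $t\mapsto t^2$ is $\sigma$. Since $o\le2$, it has an exponential moment by \eqref{eq:tail}. Polynomials are therefore dense in $L^2(\tilde\sigma)$. Indeed, if $w$ is orthogonal to them, then the Fourier transform of $w\tilde\sigma$ is analytic in a strip and has zero Taylor series. Taking even parts shows that polynomials are dense in $L^2(\sigma)$.

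At closure depth $r$,
\[
 D_s\le(1+s)\min_{\deg\pi\le r}\int\bigl|(e^{-h\xi}+s)^{-1}-\pi(\xi)\bigr|^2\,d\sigma(\xi),
\]
which tends to zero for each $s>0$. Also, $D_s$ is bounded by the value of the quadratic form at $v=f/(1+s)$. That value does not depend on $\cF$, and it is integrable in $s$ by the proof of Theorem~\ref{thm:all} at depth zero. Dominated convergence proves (a).

\emph{Proof of (b).} The semigroup is a contraction on $L^4(\mu)$. By Lemma~\ref{lem:newton}, there is $C_2\ge\|f\|$ such that $\|Qe^{-t\cH}f\|\le C_2e^{-n}$ for all $t\ge0$. The function $z\mapsto Qe^{-z\cH}f$ is analytic for $\operatorname{Re}z>0$. It is continuous and bounded by $C_2$ on the closed half-plane. The three-lines theorem, applied in the variable $\log z$ in each quadrant, gives
\[
 \|Qe^{-z\cH}f\|\le C_2\exp\Bigl[-n\Bigl(1-\frac2\pi|\arg z|\Bigr)\Bigr].
\]
Take $z=h(\frac12+\mathrm i\eta)$ and put $\tau=1+2|\eta|$. Since $\arctan y\ge y/(1+y)$ for $y\ge0$, we have $1-\frac2\pi|\arg z|\ge2/(\pi\tau)$.

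The Fourier transform of $1/\cosh$ gives
\[
 \frac y{1+y}=\frac12\int_\R\frac{y^{1/2+\mathrm i\eta}}{\cosh\pi\eta}\,d\eta,\qquad y>0 .
\]
We apply this to $y=\cK_h/s$. Since $su_s=f-\cK_h(\cK_h+s)^{-1}f$ and $Qf=0$,
\[
 \|Qu_s\|\le Cs^{-3/2}\int_1^\infty\exp\Bigl(-\frac{2n}{\pi\tau}-\frac{\pi\tau}2\Bigr)\,d\tau
 \le Cs^{-3/2}e^{-\sqrt n}.
\]
The last step uses $2n/(\pi\tau)+\pi\tau/4\ge\sqrt{2n}$.

Split the integral in \eqref{eq:var} at $s_0=e^{-\sqrt n/2}$. For $s\ge s_0$, choose $v=Pu_s$. This gives
\[
 \int_{s_0}^\infty D_s\,ds\le Ce^{-2\sqrt n}\int_{s_0}^\infty(1+s)s^{-3}\,ds\le Ce^{-\sqrt n}.
\]
For $s<s_0$, choose $v=0$. With $\Lambda=\sqrt n/(4h)$, this gives
\[
 \int_0^{s_0}D_s\,ds\le\int\log(1+s_0e^{h\xi})\,d\sigma(\xi)
 \le e^{-\sqrt n/4}\|f\|^2+\int_{\xi>\Lambda}(\log2+h\xi)\,d\sigma(\xi).
\]
By \eqref{eq:tail}, the last integral is at most $C\exp(-\frac12b_1\Lambda^{1/o})$. Since $o\ge1$, these estimates prove (b).
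\end{proof}

\begin{remark}[Role of reversibility]
Stationarity alone does not suffice for the results of this section. Place one molecule on the cycle $S_1\to S_2\to S_3\to S_1$ with unit rates. This network is complex balanced, and its generator has eigenvalues $(-3\pm\mathrm i\sqrt3)/2$. The interval $h=2\pi/\sqrt3$ is not admissible even when $\cF$ contains every observable.
\end{remark}

\section{Exact Validation}\label{sec:examples}

Three examples show what the bounds achieve. The first attains the order $2r$ on an infinite state space. The second gains one further order, and the third shows that the constant in \eqref{eq:sharp} is optimal.

\subsection{Pair creation and annihilation}

Consider $\varnothing\to2X$ at rate $c_1$ and $2X\to\varnothing$ at rate $c_2$, on the even integers. The law $\mu(x)\propto\theta^x/x!$ with $\theta^2=2c_1/c_2$ is reversible. Put $\phi=\binom x2$, so that $\cA x=2c_1-2c_2\phi$. The operator $\cA_1$ lowers the degree, and $\cA_2$ raises the degree of every nonconstant polynomial by exactly one. Thus $\cF_r=\cP_{r+1}$. For this dictionary $Q\cA^r\phi\ne0$, because $\cA^r\phi$ has degree $r+2$.

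Symmetry gives $\ip1{\cE_hx}=0$. Theorem~\ref{thm:main} with $q=r-1$ gives
\[
 \ip\phi{\cE_hx}=-2c_2\,\kappa_{r-1,r}\|Q\cA^r\phi\|^2h^{2r}+O(h^{2r+1}).
\]
Propensity extraction is regression on $1$ and $\phi$, and $\E_\mu\phi=c_1/c_2$. Therefore
\[
 \frac{c_{h,k}-c_k}{c_k}
 =\kappa_{r-1,r}\frac{\|Q\cA^r\phi\|^2}{\operatorname{Var}_\mu\phi}\,h^{2r}+O(h^{2r+1}),
 \qquad k=1,2 .
\]
The coefficient is nonzero by Lemma~\ref{lem:kappa}. The order in Corollary~\ref{cor:double}(c) and (d) is thus exact at every depth.

\subsection{Dimerization at equilibrium}

Consider $2X\rightleftharpoons Y$ with forward rate $c_1$ and backward rate $c_2$, on a conservation class with at least two states. For a nonequilibrium sampling law, \cite{DP} finds the orders $2,4,4,6$ at depths one through four. At equilibrium, the Dirichlet form and detailed balance give
\[
 -\ip Y{\cA Y}=c_1\E_\mu\tbinom X2=c_2\E_\mu Y .
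\]
We may therefore extract the two rates by dividing $-\ip Y{\bA_hY}$ by $\E_\mu\binom X2$ and by $\E_\mu Y$. If $Y$ has closure depth $r$, Theorem~\ref{thm:all} gives
\[
 0\le1-\frac{c_{h,k}}{c_k}\le\kappa_{r,r}\frac{\|\cA^{r+1}Y\|^2}{c_2\E_\mu Y}\,h^{2r+1}
 \qquad\text{for every }h>0 .
\]
The same four dictionaries now have orders at least $3,5,7,9$. The rates are never overestimated, and by Lemma~\ref{lem:var} the error does not increase with the depth.

\subsection{Optimality of the constant}\label{sec:constant}

Take $r+2$ independent isomerizations $U_j\rightleftharpoons V_j$, $0\le j\le r+1$. Give each one molecule and both rates $\omega_j/2$. At equilibrium the functions $e_j=U_j-V_j$ are orthonormal, and $\cA e_j=-\omega_je_j$. For small $\varepsilon>0$, choose
\[
 \omega_j=(j+1)\varepsilon\quad(j\le r),\qquad \omega_{r+1}=1,\qquad
 f=\sum_{j=0}^re_j+\varepsilon^{r+1/2}e_{r+1},
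\]
and let $\cF=\spn\{f,\cA f,\dots,\cA^rf\}$.

As $\varepsilon\to0$, the functions $(-\varepsilon)^{-l}\cA^lf$, $0\le l\le r$, converge to a Vandermonde basis of $\spn\{e_0,\dots,e_r\}$. The function $\varepsilon^{-r-1/2}\cA^{r+1}f$ converges to $\pm e_{r+1}$. Hence $\|Q\cA^{r+1}f\|/\|\cA^{r+1}f\|\to1$. For each fixed $\varepsilon$, Theorem~\ref{thm:main} with $g=f$ and $q=r$ gives
\[
 \lim_{h\to0}h^{-2r-1}\ip f{\cE_hf}=\kappa_{r,r}\|Q\cA^{r+1}f\|^2 .
\]
No constant smaller than $\kappa_{r,r}$ is possible in \eqref{eq:sharp}.

\section{Discussion and Conclusions}\label{sec:discussion}

The bias of the projected logarithm factors into an exit from the dictionary and a return to it. The theorem of Dendukuri and Petzold delays the exit. Adjoint closure delays the return, and the two delays add. The resulting order $r+q+1$ holds on unbounded state spaces under a moment condition that covers the Lotka--Volterra network and the Brusselator.

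The higher order depends on the sampling law. It needs no added observables in the equilibrium cases of Corollary~\ref{cor:double}(c) and (d). Polynomials suffice for Poisson sampling. For a general law, the adjoint observables or the weights require knowledge of that law, and only $q=0$ is automatic.

Reversibility removes the need for a short interval. Every lag is admissible, the bias obeys a sharp bound, and polynomial dictionaries of increasing degree recover the rates from a single lag. These conclusions concern the logarithmic estimator. Methods that fit the parametric model directly, such as expansions of conditional moments \cite{kessler}, reduce the bias by other means.

\paragraph{Future work.}
We have not bounded the sampling error as the dictionary grows. Such a bound would give a rule for choosing the degree from the sample size. We also do not know whether the exponent $1/(2o)$ in Theorem~\ref{thm:fixed} is optimal, or whether closure depth alone gives convergence for reactions of order three or more.

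\begin{thebibliography}{99}\small

\bibitem{ACKK} D.~F. Anderson, D.~Cappelletti, M.~Koyama, and T.~G. Kurtz, \emph{Non-explosivity of stochastically modeled reaction networks that are complex balanced}, Bull. Math. Biol., 80 (2018), pp.~2561--2579.

\bibitem{ACK} D.~F. Anderson, G.~Craciun, and T.~G. Kurtz, \emph{Product-form stationary distributions for deficiency zero chemical reaction networks}, Bull. Math. Biol., 72 (2010), pp.~1947--1970.

\bibitem{davis} C.~Davis, \emph{A Schwarz inequality for convex operator functions}, Proc. Amer. Math. Soc., 8 (1957), pp.~42--44.

\bibitem{DCP} A.~Dendukuri, S.~Chandrasekaran, and L.~Petzold, \emph{An adjoint Krylov approach to parameter inference for affine families of linear evolution equations}, arXiv:2610.15940, 2026.

\bibitem{DP} A.~Dendukuri and L.~R. Petzold, \emph{Koopman operator inference for the chemical master equation}, arXiv:2610.15937, 2026.

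\bibitem{djurdjevac} N.~Djurdjevac, M.~Sarich, and C.~Sch\"utte, \emph{Estimating the eigenvalue error of Markov state models}, Multiscale Model. Simul., 10 (2012), pp.~61--81.

\bibitem{engblom} S.~Engblom, \emph{On the stability of stochastic jump kinetics}, Appl. Math., 5 (2014), pp.~3217--3239.

\bibitem{feldmann} P.~Feldmann and R.~W. Freund, \emph{Efficient linear circuit analysis by Pad\'e approximation via the Lanczos process}, IEEE Trans. Comput.-Aided Des., 14 (1995), pp.~639--649.

\bibitem{gillespie} D.~T. Gillespie, \emph{A rigorous derivation of the chemical master equation}, Phys. A, 188 (1992), pp.~404--425.

\bibitem{golub} G.~H. Golub and G.~Meurant, \emph{Matrices, Moments and Quadrature with Applications}, Princeton University Press, 2010.

\bibitem{gupta} A.~Gupta, C.~Briat, and M.~Khammash, \emph{A scalable computational framework for establishing long-term behavior of stochastic reaction networks}, PLoS Comput. Biol., 10 (2014), e1003669.

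\bibitem{higham} N.~J. Higham, \emph{Functions of Matrices: Theory and Computation}, SIAM, 2008.

\bibitem{kessler} M.~Kessler, \emph{Estimation of an ergodic diffusion from discrete observations}, Scand. J. Statist., 24 (1997), pp.~211--229.

\bibitem{korda} M.~Korda and I.~Mezi\'c, \emph{On convergence of extended dynamic mode decomposition to the Koopman operator}, J. Nonlinear Sci., 28 (2018), pp.~687--710.

\bibitem{mauroy} A.~Mauroy and J.~Gon\c calves, \emph{Koopman-based lifting techniques for nonlinear systems identification}, IEEE Trans. Automat. Control, 65 (2020), pp.~2550--2565.

\bibitem{meng} Y.~Meng, R.~Zhou, M.~Ornik, and J.~Liu, \emph{Koopman-based learning of infinitesimal generators without operator logarithm}, arXiv:2403.15688, 2024.

\bibitem{prodinger} H.~Prodinger, \emph{A short proof of Carlitz's Bernoulli number identity}, J. Integer Seq., 17 (2014), Article 14.4.1.

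\bibitem{rathinam} M.~Rathinam, \emph{Moment growth bounds on continuous time Markov processes on non-negative integer lattices}, Quart. Appl. Math., 73 (2015), pp.~347--364.

\bibitem{webber} R.~J. Webber, E.~H. Thiede, D.~Dow, A.~R. Dinner, and J.~Weare, \emph{Error bounds for dynamical spectral estimation}, SIAM J. Math. Data Sci., 3 (2021), pp.~225--252.

\bibitem{williams} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley, \emph{A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition}, J. Nonlinear Sci., 25 (2015), pp.~1307--1346.

\bibitem{xu} Y.~Xu, \emph{A second-order stochastic dynamic mode decomposition by Richardson extrapolation}, arXiv:2611.00793, 2026.

\end{thebibliography}

\end{document}
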